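# A Weight-Counting Proof of the Loss Bounds for Quadratic and Linear Multiplicative Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the worst-case loss bounds of Bylander (2011) for the quadratic and linear multiplicative updates. The original analysis follows a relative entropy from trial to trial, with separate lemmas for its initial value, its change under an update, and its change under normalization. Our proof uses no distance measure. It counts the weight that the algorithm creates and discards, and applies $\ln x\le x-1$ to the factors of one product. All five bounds, covering square loss, absolute loss and classification, follow with their original hypotheses and constants.

## 1. Introduction

We reprove the three theorems of Bylander (2011) on two online algorithms, QMU and LMU. These are variants of the Exponentiated Gradient algorithm (Kivinen & Warmuth, 1997) that multiply a weight by $1+z+z^2/3$ or by $1+z$ instead of $e^z$. QMU also scales its weights down whenever their sum exceeds a cap.

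The main simplification is that the relative entropy is gone. The original proof maximizes this distance over the comparison class, shows that normalization cannot increase it, and bounds its change under multiplication (Lemmas 4, 5 and 6 of that paper). We replace all three steps with one observation: the weight supplied to the algorithm is either still present at the end or was discarded by a normalization. The resulting lemma is about a single coordinate, and the comparison vector enters only in its last line.

A second simplification is that the five bounds come from one inequality, so there are no separate single-trial loss bounds with coefficients to solve for. We write out every step, including those that the original sketches or leaves to standard techniques. The proofs use no outside result.

Several ingredients are known. Comparing one weight with the total weight is the method of Littlestone (1988) and Littlestone & Warmuth (1994). Closest to our argument is the analysis of the multiplier $1+z$ by Cesa-Bianchi et al. (2007, Lemma 2). It is set in the expert model, where predictions do not depend on the scale of the weights. For unconstrained predictions, Streeter & McMahan (2012, Theorem 1) turn a lower bound on total reward into a regret bound. For LMU alone, our argument amounts to combining these two ideas. What we add is the accounting for QMU's normalizations, which do change later predictions. It lets the same few lines cover QMU without a projection lemma.

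Both logarithmic inequalities that we need are in Bylander (2011), and the quadratic one also appears in Delyon (2009). Reducing loss bounds to a linear inequality is standard (e.g., Zinkevich, 2003). Enlarging the comparison vector for classification is taken from Bylander, who relates it to Auer et al. (2002). Amid & Warmuth (2020) prove bounds of a similar kind for a different polynomial update. We know of no later proof of the theorems treated here.

## 2. Preliminaries

On trial $t=1,\dots,T$ of a sequence $S$, an algorithm sees an instance $\mathbf x_t\in[-X,X]^n$, predicts $\widehat y_t=\mathbf w_t\cdot\mathbf x_t$, and receives an outcome $y_t$. It competes with a fixed vector $\mathbf u$. We write their errors as

$$\ell_t=|y_t-\widehat y_t|,\qquad \ell_t^*=|y_t-\mathbf u\cdot\mathbf x_t|.$$

The absolute loss $\mathrm{Loss}_1$ on $S$ is the sum of the errors, and the square loss $\mathrm{Loss}_2$ is the sum of their squares.

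The following hypotheses of the original theorems are in force throughout:

- $n\ge3$, and every initial weight equals $W_1/n$, where $0<W_1\le U$.
- $\mathbf u$ is any nonnegative vector with $\sum_i u_i\le U$.

We abbreviate

$$D=U\ln\frac{nU}{W_1},$$

and note that $D\ge U\ln 3>W_1$.

Each algorithm has a learning rate $\eta>0$ and two versions. The square loss version (subscript 2) sets $\delta_t=y_t-\widehat y_t$. The absolute loss version (subscript 1) sets $\delta_t=\operatorname{sign}(y_t-\widehat y_t)$, with $\operatorname{sign}0=0$. From $z_{t,i}=\eta\delta_tx_{t,i}$ the algorithm forms multipliers $m_{t,i}$. Given a cap $W$, possibly infinite, it then updates by

$$w_{t+1,i}=\frac{w_{t,i}\,m_{t,i}}{r_t},\qquad r_t=\max\Big(1,\ \frac1W\sum_j w_{t,j}\,m_{t,j}\Big).\tag{1}$$

## 3. Quadratic Multiplicative Update

QMU is update (1) with a finite cap $W$ and

$$m_{t,i}=1+z_{t,i}+z_{t,i}^2/3 .$$

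This multiplier is at least $1/4$, so the weights stay positive.

**Theorem 1** (Bylander, 2011). *Let $W\ge U$ and $V=(U+2W)/3$. For $c>0$ and $\eta=c/((1+c)VX^2)$,*

$$\mathrm{Loss}_2(\mathrm{QMU}_2,S)\le(1+c)\,\mathrm{Loss}_2(\mathbf u,S)+\frac{2(1+c)UVX^2}{c}\ln\frac{nU}{W_1}.$$

*For every $\eta>0$,*

$$\mathrm{Loss}_1(\mathrm{QMU}_1,S)\le\mathrm{Loss}_1(\mathbf u,S)+\frac U\eta\ln\frac{nU}{W_1}+\frac{\eta TVX^2}{2}.$$

The two parts of $V/2=U/6+W/3$ have separate sources. The logarithm of the multiplier falls short of $z$ by at most $z^2/6$, and this is weighted by $\mathbf u$. The multiplier itself exceeds $1+z$ by $z^2/3$, and this is weighted by $\mathbf w_t$.

## 4. Linear Multiplicative Update

LMU is update (1) with $W=\infty$, so that every $r_t=1$, and

$$m_{t,i}=1+z_{t,i}.$$

**Theorem 2** (Bylander, 2011). *Suppose that $z_{t,i}\ge-1/7$ for all $t$ and $i$. For $c>0$ and $\eta=9c/(10(1+c)UX^2)$,*

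$$\mathrm{Loss}_2(\mathrm{LMU}_2,S)\le(1+c)\,\mathrm{Loss}_2(\mathbf u,S)+\frac{20(1+c)U^2X^2}{9c}\ln\frac{nU}{W_1}.$$

*For every $\eta>0$,*

$$\mathrm{Loss}_1(\mathrm{LMU}_1,S)\le\mathrm{Loss}_1(\mathbf u,S)+\frac U\eta\ln\frac{nU}{W_1}+\frac{5\eta TUX^2}{9}.$$

These are the formulas of Theorem 1 with $V=10U/9$. We take this as the definition of $V$ for LMU and prove the two theorems together.

## 5. Classification

An outcome may also be a closed interval. The errors $\ell_t$ and $\ell_t^*$ are then the distances from $\widehat y_t$ and $\mathbf u\cdot\mathbf x_t$ to the interval. In the formula for $\delta_t$, we take $y_t$ to be the point of the interval nearest $\widehat y_t$. Our proof of Theorems 1 and 2 covers this case.

The labels $+1$ and $-1$ are represented by $[1,\infty)$ and $(-\infty,-1]$, which makes $\mathrm{Loss}_1$ the hinge loss.

**Theorem 3** (Bylander, 2011). *Suppose that every outcome is $[1,\infty)$ or $(-\infty,-1]$, and that $z_{t,i}\ge-1/7$ for all $t$ and $i$. For $c>0$ and $\eta=9c/(5(1+c)UX^2)$,*

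$$\mathrm{Loss}_1(\mathrm{LMU}_1,S)\le(1+c)\,\mathrm{Loss}_1(\mathbf u,S)+\frac{5(1+c)^2U^2X^2}{9c}\ln\frac{n(1+c)U}{W_1}.$$

## 6. Conclusion

We have derived the loss bounds for QMU and LMU from conservation of weight and elementary bounds on the logarithm. The bounds are unchanged, and the central inequality, Lemma 4 below, could also be assembled from the three original entropy lemmas. The gain is that counting weight proves it directly, with no distance to maximize and no projection to analyze.

## A. Appendix: Proofs

### A.1. Lemmas

Lemma 4 is the counting argument. It holds for any positive multipliers.

**Lemma 4.** *Let the weights follow (1), with $W\ge U$ and all $m_{t,i}>0$. Let $G=\sum_{t,i}w_{t,i}(m_{t,i}-1)$ be the net weight added by the multiplications. Then*

$$\sum_{t,i}u_i\ln m_{t,i}\le D+G.$$

**Proof:** Fix $i$. The total $W_1+G$ equals the sum of the final weights plus the weight discarded by normalization. A trial with $r_t>1$ reduces the sum from $r_tW$ to $W$, so it discards at least $U(r_t-1)$. Other trials discard nothing. Hence

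$$W_1+G\ \ge\ w_{T+1,i}+U\sum_t(r_t-1)\ >\ 0.\tag{2}$$

Unrolling (1) gives

$$\prod_t m_{t,i}=\frac{nU}{W_1}\cdot\frac{w_{T+1,i}}{U}\cdot\prod_t r_t .$$

Take logarithms, and apply $\ln x\le x-1$ to every factor on the right except the first. By (2) and $W_1\le U$,

$$U\sum_t\ln m_{t,i}\ \le\ D+w_{T+1,i}-U+U\sum_t(r_t-1)\ \le\ D+G.$$

Since $D+G>W_1+G>0$ and $\sum_iu_i/U\le1$, multiplying by $u_i/U$ and summing over $i$ proves the lemma. ∎

Lemma 5 bounds the logarithms of the two particular multipliers.

**Lemma 5.** *For all real $z$, $\ln(1+z+z^2/3)\ge z-z^2/6$. For $z\ge-1/7$, $\ln(1+z)\ge z-5z^2/9$.*

**Proof:** We have

$$\ln\Big(1+z+\frac{z^2}3\Big)=z-\frac{z^2}6+\int_0^z\frac{s^3\,ds}{9+9s+3s^2},$$

because both sides vanish at $0$ and have derivative $(9+6z)/(9+9z+3z^2)$. The integrand has the sign of $s$, so the integral is nonnegative for either sign of $z$. Likewise,

$$\ln(1+z)=z-\frac{z^2}2+\int_0^z\frac{s^2\,ds}{1+s}.$$

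This integral is nonnegative for $z\ge0$. For $-1/7\le z<0$ it is at least $-\frac76\cdot\frac{|z|^3}{3}\ge-\frac{z^2}{18}$, and $\frac12+\frac1{18}=\frac59$. ∎

Lemma 6 substitutes Lemma 5 into Lemma 4. All five bounds follow from it.

**Lemma 6.** *For QMU with $W\ge U$, and for LMU with all $z_{t,i}\ge-1/7$,*

$$\sum_t\Big(\delta_t(\mathbf u\cdot\mathbf x_t-\widehat y_t)-\frac{\eta VX^2}{2}\,\delta_t^2\Big)\le\frac D\eta .$$

**Proof:** Lemmas 4 and 5 give

$$\sum_{t,i}(u_i-w_{t,i})\,z_{t,i}-\sum_{t,i}q_{t,i}\,z_{t,i}^2\le D,$$

where $q_{t,i}=u_i/6+w_{t,i}/3$ for QMU and $q_{t,i}=5u_i/9$ for LMU. In both cases $\sum_iq_{t,i}\le V/2$, because $\sum_iu_i\le U$ and QMU keeps $\sum_iw_{t,i}\le W$. Now substitute $z_{t,i}=\eta\delta_tx_{t,i}$, use $x_{t,i}^2\le X^2$, and divide by $\eta$. ∎

### A.2. Proof of Theorems 1 and 2: QMU and LMU Bounds

Since $\delta_t$ has the sign of $y_t-\widehat y_t$,

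$$\delta_t(\mathbf u\cdot\mathbf x_t-\widehat y_t)=\delta_t(y_t-\widehat y_t)-\delta_t(y_t-\mathbf u\cdot\mathbf x_t)\ \ge\ |\delta_t|\,(\ell_t-\ell_t^*).\tag{3}$$

For an interval outcome, replace $y_t$ in the middle expression by the point of the interval nearest $\mathbf u\cdot\mathbf x_t$. The inequality still holds: if $\delta_t\neq0$, the whole interval lies at distance at least $\ell_t$ from $\widehat y_t$ in the direction of $\delta_t$.

*Absolute loss.* Here $|\delta_t|=1$ or $\delta_t=\ell_t=0$. Either way, the right side of (3) is at least $\ell_t-\ell_t^*$, and $\delta_t^2\le1$. Lemma 6 gives the stated bound,

$$\sum_t(\ell_t-\ell_t^*)\le\frac D\eta+\frac{\eta TVX^2}{2}.$$

*Square loss.* Here $|\delta_t|=\ell_t$ and $\eta VX^2=c/(1+c)$. Lemma 6 and (3) give

$$\frac{2D}\eta\ \ge\ \sum_t\Big(2\ell_t(\ell_t-\ell_t^*)-\frac{c\,\ell_t^2}{1+c}\Big)=\sum_t\Big(\ell_t^2-(1+c)(\ell_t^*)^2+\frac{(\ell_t-(1+c)\ell_t^*)^2}{1+c}\Big).$$

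Dropping the last term, which is nonnegative, and substituting $2/\eta=2(1+c)VX^2/c$ gives the stated bound. ∎

### A.3. Proof of Theorem 3: Classification Bound

LMU has no cap, so Lemma 6 also applies to the same run with $(1+c)\mathbf u$ and $(1+c)U$ in place of $\mathbf u$ and $U$. Then $V=10(1+c)U/9$ and $\eta VX^2/2=c$, so

$$\sum_t\Big((1+c)\,\delta_t\,\mathbf u\cdot\mathbf x_t-\delta_t\widehat y_t-c\,\delta_t^2\Big)\le\frac{(1+c)U}{\eta}\ln\frac{n(1+c)U}{W_1}.$$

If $\ell_t>0$, then $\delta_t$ is the label, so $\delta_t\widehat y_t=1-\ell_t$ and $\delta_t\,\mathbf u\cdot\mathbf x_t\ge1-\ell_t^*$. The summand is therefore at least

$$(1+c)(1-\ell_t^*)-(1-\ell_t)-c=\ell_t-(1+c)\ell_t^*.$$

If $\ell_t=0$, the summand is $0$ and the same lower bound holds. Summing over $t$ and substituting $1/\eta=5(1+c)UX^2/(9c)$ proves the theorem. ∎
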